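# Approximate Synthesis from Satisficing and Temporal Goals at Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparator automata solve reactive synthesis from an LTL formula and thresholds on discounted sums. Their size grows with the horizon $1/\ln d$, which is exponential in the bit-length of a discount factor $d$ close to 1. This work removes that blow-up when the thresholds have a tolerance $\varepsilon$ relative to the range of the discounted sum.

Consider a deterministic game with $n$ states and edge set $E$ (after the product with a parity automaton), and a positive Boolean combination of $m$ threshold goals with a common discount factor. We give a sound algorithm that succeeds whenever the goals can be met with margin $\varepsilon$. After polynomial preprocessing, it solves one parity game and performs $(m/\varepsilon)^{O(m)}\,n|E|$ arithmetic operations, whatever the discount factor. For turn-based stochastic games, we reduce the analogous problem to one parity game and $(m/\varepsilon)^{O(m)}$ ordinary discounted games on the same graph. For Markov decision processes and fixed $m$, this is a fully polynomial approximation scheme.

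We also show that in deterministic games all horizons beyond $O(n\log(2m)/\varepsilon^3)$ are equivalent up to $\varepsilon$. This bound is optimal up to a constant factor when $m\ge5$, $\varepsilon$ is small, and $n$ exceeds a constant times $\log(m)/\varepsilon$.

## 1 Introduction

Reactive synthesis turns a specification into a controller that meets it against every behavior of the environment (Pnueli and Rosner 1989). In planning and robotics, the specification often has a hard part, written in Linear Temporal Logic (LTL), and a soft part, expressed by discounted-sum rewards. A *satisficing goal* asks that a discounted sum reach a threshold. A robot may have several such goals, for instance on promptness, on energy, and on its distance from people.

Long-term behavior requires a discount factor $d$ close to 1, such as $d=1+2^{-k}$. The *horizon* $H=1/\ln d$ is then about $2^k$. This work asks whether synthesis has to pay for the horizon.

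Existing algorithms follow two approaches. The first is *optimization*. A single discounted sum has positional optimal strategies (Shapley 1953; Zwick and Paterson 1996) and can be combined with a parity condition (Chatterjee et al. 2017). This does not extend to several goals, or to the probability of meeting one goal, because the best move then depends on the rewards collected so far. Already with two goals and no opponent, exact synthesis contains the target discounted-sum problem, whose decidability is open (Boker, Henzinger, and Otop 2015).

The second approach *tracks the collected rewards*. For integer discount factors, comparator automata do so exactly (Bansal, Chaudhuri, and Vardi 2018; Bansal, Chatterjee, and Vardi 2021). They extend to several agents (Rajasekaran, Bansal, and Vardi 2023) and to expected utility (Bertrand et al. 2026). For fractional discount factors the sum is rounded (Boker and Henzinger 2014). This is how Bansal, Kavraki, Vardi, and Wells (2022) obtain sound synthesis from LTL and a satisficing goal, and their experiments show a sharp blow-up as $d$ approaches 1. Even with a tolerance $\varepsilon$ relative to the range of the sum, their comparator has on the order of $H/\varepsilon$ states, so $m$ goals multiply the game by $(H/\varepsilon)^m$. Percentile queries in Markov decision processes (MDPs) are likewise solved in time polynomial in $H$ rather than in $\log H$ (Randour, Raskin, and Sankur 2015). Better comparators cannot help, since every one of them needs $\Omega(H)$ states (Proposition 1).

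We show that, with a relative tolerance, the blow-up can be avoided. In deterministic games, we synthesize from LTL and $m$ goals with one parity game and $(m/\varepsilon)^{O(m)}n|E|$ arithmetic operations after polynomial preprocessing (Theorem 4). Giving each goal its own discount factor costs one more factor, logarithmic in the largest horizon. In turn-based stochastic games with a common discount factor, one parity game and $(m/\varepsilon)^{O(m)}$ single-objective discounted games suffice (Theorem 5). The output always satisfies the original thresholds, surely in the first case and with the certified probability in the second. To the best of our knowledge, these are the first approximation schemes for such specifications that, for fixed $m$, are polynomial in the bit-length of the discount factor on deterministic games and MDPs.

We also determine how far ahead a controller must look in a deterministic game. Horizons beyond $O(n\log(2m)/\varepsilon^3)$ are equivalent up to $\varepsilon$ (Theorem 2). The dependence on each of $n$, $m$ and $\varepsilon$ is optimal once $n$ is large compared with $\log(m)/\varepsilon$ (Theorem 6).

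Our tolerance is coarser than the absolute tolerance of Bansal et al. (2022). This is necessary: with an absolute tolerance and binary costs, two goals are already EXPTIME-hard (Proposition 2).

The proofs draw on several known ideas.

- Erasing cycles from a play goes back to Ehrenfeucht and Mycielski (1979).
- Controlling a vector one direction at a time is due to Blackwell (1956). It is used for mean-payoff games by Chatterjee and Velner (2013). We choose directions by multiplicative weights (Arora, Hazan, and Kale 2012).
- Vieille (1992) studied the long-horizon limit of one-state games with vector payoffs.
- Our linearization resembles the games of Kohn and Serfaty (2010). Its analysis is a discrete form of doubling variables (Crandall and Lions 1984).
- Reductions to linear MDPs are known for convex functions of *expected* rewards (Zahavy et al. 2021). Our utilities apply to the *realized* rewards and need not be convex.
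- The lower bound uses an idea from vector balancing games (Spencer 1977).

## 2 Preliminaries

### 2.1 Two-Player Graph Games

**Quantitative games.** A game $G=(V,v_{\rm init},E,\gamma)$ is a finite directed graph with $n=|V|$ states, each of which has an outgoing edge. Every state belongs to the system or to the environment. The function $\gamma:E\to[-1,1]^m$ assigns $m$ rational costs to each edge. Integer costs bounded by $\mu$ are first divided by $\mu$.

A *play* $\rho=\rho_0\rho_1\dots$ is an infinite sequence of consecutive edges starting at $v_{\rm init}$. A *cycle* is a closed path, not necessarily simple. A *strategy* of a player maps each finite path that ends in a state of that player to an outgoing edge. We write $\|\cdot\|$ for the maximum norm.

**Stochastic games.** A turn-based stochastic game also has chance states, where the next edge is drawn from a given rational distribution. In such games strategies may randomize. An MDP has no environment states. Games without chance states are called *deterministic*.

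### 2.2 Temporal and Satisficing Goals

**Temporal goals.** We replace the game by its product with a deterministic parity automaton for the LTL formula. The temporal goal $\varphi$ is then a parity condition on $G$, and $n$ and $E$ refer to this product. Plays with a common suffix agree on $\varphi$.

Let $\mathsf{win}(v)$ be the value of $\varphi$ from state $v$. Both players have positional optimal strategies (Chatterjee, Jurdziński, and Henzinger 2004). In deterministic games $\mathsf{win}(v)\in\{0,1\}$. In MDPs it is computable in polynomial time.

**Satisficing goals.** Cost $i$ has a rational discount factor $d_i>1$. Put $\delta_i=1-1/d_i$ and $H_i=1/\ln d_i$, so that $H_i\le1/\delta_i\le H_i+1$. The *score* of a play is its normalized discounted sum
$$X_i(\rho)=\delta_i\sum_{t\ge0}d_i^{-t}\gamma_i(\rho_t)\in[-1,1].$$
We drop the index when the discount factor is common, and write $X^H$ to show the horizon.

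A satisficing goal has the form $X_i\ge v_i$ with $v_i\in\mathbb Q$. Upper bounds are expressed by negating costs.

## 3 Problem Formulation and Overview

A specification $\Psi$ is the conjunction of $\varphi$ with a positive Boolean combination of satisficing goals. Its *margin* $\mathsf{mar}(x)$ is obtained from that combination by replacing goal $i$ with $x_i-v_i$, conjunction with $\min$, and disjunction with $\max$. The margin is 1-Lipschitz.

Let $\Psi_\varepsilon$ state that $\varphi$ holds and $\mathsf{mar}(X)\ge\varepsilon$. Thus $\Psi=\Psi_0$, and $\Psi_\varepsilon$ is $\Psi$ with every threshold raised by $\varepsilon$.

**Problem (Synthesis with Tolerance).** *Given a deterministic game $G$, a specification $\Psi$ and $0<\varepsilon\le1/2$, either return a system strategy whose plays all satisfy $\Psi$, or report correctly that no strategy ensures $\Psi_\varepsilon$.*

We solve a more general problem. A *utility* is a function $f:\mathbb R^m\to[0,1]$ that is 1-Lipschitz for $\|\cdot\|$ and computable in polynomial time on rational points. A play pays $f(X(\rho))$ if it satisfies $\varphi$, and 0 otherwise. Let $\mathsf{val}$ be the supremum of the (expected) payoffs that the system can guarantee. An *$\varepsilon$-solution* is a number $w\ge\mathsf{val}-\varepsilon$ together with a strategy that guarantees $w$.

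To recover satisficing, take $f=\min(\varepsilon,\max(0,\mathsf{mar}))$.

- In a deterministic game, an $\varepsilon/2$-solution solves the Problem. If $w>0$, its strategy ensures $\Psi$. Otherwise $\mathsf{val}<\varepsilon$, so no strategy ensures $\Psi_\varepsilon$.
- In a stochastic game, the expected payoff lies between $\varepsilon\Pr[\Psi_\varepsilon]$ and $\varepsilon\Pr[\Psi]$. So an $\varepsilon^2$-solution guarantees $\Pr[\Psi]\ge\sup\inf\Pr[\Psi_\varepsilon]-\varepsilon$.

**Algorithm Overview.** We use two constructions. *Compression* (Section 4) lets a controller for a short horizon play at a long one, by hiding most cycles of the play from it. *Linearization* (Section 5) divides the play into a few rounds and replaces the vector of costs, within each round, by a single priced cost. Section 6 derives the synthesis algorithms, and Section 7 proves the lower bounds. Proofs that are only sketched are given in full in the Appendix.

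## 4 Compression Construction

All games in this section are deterministic.

### 4.1 Shadow Plays

For a play $\rho$ and a real $t\ge0$, the *accumulated cost* is
$$\Gamma_\rho(t)=\int_0^t\gamma(\rho_{\lfloor s\rfloor})\,ds.$$
For $0<\varepsilon\le1$, put
$$\eta=\varepsilon/30,\qquad B=\lceil n/\eta\rceil,\qquad K=K(\varepsilon)=\Big\lceil \frac{B\ln(2m+2)}{\eta^2}\Big\rceil=\Theta\Big(\frac{n\log(2m)}{\varepsilon^3}\Big).$$

A *schedule* is a finite sequence of reals $M_0,\dots,M_{J-1}\ge1$. It *stretches* a play $\pi$ by letting each of the moves $jK,\dots,(j+1)K-1$ last $M_j$ time units. These $K$ moves form *phase* $j$. The phase occupies the interval $[T_j,T_{j+1}]$, where $T_j=K(M_0+\dots+M_{j-1})$. Let $\tilde\Gamma_\pi(t)$ be the accumulated cost of the stretched play. Both $\Gamma_\rho$ and $\tilde\Gamma_\pi$ are 1-Lipschitz.

**Theorem 1.** *Fix $\varepsilon$ and a schedule. For every strategy $\sigma$ of either player, that player has a strategy $\sigma^*$ with the following property. For every play $\rho$ consistent with $\sigma^*$, there is a play $\pi$ consistent with $\sigma$ such that:*

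1. *$\rho$ and $\pi$ have a common suffix;*
2. *$\|\Gamma_\rho(t)-\tilde\Gamma_\pi(t)\|\le\varepsilon T_{j+1}$ for all $j<J$ and $t\in[T_j,T_{j+1}]$;*
3. *this difference is 0 on $[0,T_{j+1}]$ if $M_0=\dots=M_j=1$.*

The length $K$ of a phase does not depend on the stretch factors, which may be arbitrarily large.

**Construction.** The strategy $\sigma^*$ maintains a *shadow path* $\pi$ that ends in the current state, and it plays $\sigma(\pi)$. Every real move is appended to $\pi$, after which a cycle may be deleted from the end of $\pi$. So $\pi$ stays consistent with $\sigma$.

Phase $j$ lasts until $|\pi|=(j+1)K$. Nothing is deleted in a phase with $M_j=1$, or after the last phase. Any other phase, with $M=M_j$, is divided into *blocks*.

Write $\hat\gamma(e)=(1,\gamma(e))$, and extend $\hat\gamma$ additively to paths. The extra coordinate measures length. Each block has a direction $y\in\mathbb R^{m+1}$ with $\|y\|_1\le1$. A cycle $C$ is *positive* if $y\cdot\hat\gamma(C)>0$.

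Let $A$ be the real path played in the block, and let $S$ be the part of $\pi$ added in the block. After each move is appended to $A$ and $S$, do the following:

1. If a suffix of $S$ is a positive cycle, delete the shortest such suffix.
2. End the block if $|S|=B$, or $|A|\ge MB$, or the phase is over.

The *error* of the block is $x=\hat\gamma(S)-\hat\gamma(A)/M$.

The directions are chosen as follows. Each of the $2m+2$ signed unit vectors $u\in\mathbb R^{m+1}$ has a weight $w(u)$, set to 1 at the start of the phase. A block uses the direction $y=\sum_u w(u)u\big/\sum_u w(u)$. When the block ends, each $w(u)$ is multiplied by $1+\eta\,(u\cdot x)/(3B)$.

**Lemma 1.** *Every block satisfies $\|x\|\le3B$ and $y\cdot x\le n$.*

*Proof.* We have $|S|\le B$ and $|A|/M\le B+1$, which gives the first bound.

Only positive cycles are deleted, so $y\cdot\hat\gamma(A)\ge y\cdot\hat\gamma(S)$. Hence $y\cdot x\le(1-1/M)\,y\cdot\hat\gamma(S)$, and it suffices to show that $y\cdot\hat\gamma(S)\le n$.

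After step 1, no contiguous part of $S$ is a positive cycle. Indeed, appending a move can create one only as a suffix, and a deletion leaves a prefix of the previous $S$.

Write $S=C_0e_1C_1\cdots e_rC_r$. Here each $e_i$ is an edge, and each $C_i$ is the longest cycle, possibly empty, with which the remaining path begins. The base states of the $C_i$ are distinct, so $r<n$. Each $C_i$ contributes at most 0 to $y\cdot\hat\gamma(S)$, and each $e_i$ at most 1. ∎

*Proof Sketch of Theorem 1.* By Lemma 1, each error is small in the direction that was chosen for it. The multiplicative weights turn this into a bound of $O(\eta K)$ on every coordinate of the total error of a phase. The length coordinate keeps real time and stretched time aligned. See Appendix A.1. ∎

### 4.2 The Critical Horizon

**Theorem 2.** *Let the goals of $\Psi$ share a discount factor, and let $H,H'\ge K(\varepsilon)$. If the system can ensure $\Psi_{3\varepsilon}$ at horizon $H$, then it can ensure $\Psi$ at horizon $H'$.*

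*Proof.* Let $K\le H_1\le H_2$, and apply Theorem 1 with the constant schedule $M=H_2/H_1$. Then $\tilde\Gamma_\pi(t)=M\Gamma_\pi(t/M)$ on $[0,T_J]$. Integration by parts and a change of variable give
$$X^{H_2}(\rho)-X^{H_1}(\pi)=\int_0^\infty\frac{e^{-t/H_2}}{H_2^2}\Big(\Gamma_\rho(t)-M\Gamma_\pi(t/M)\Big)\,dt.$$
For $t\le T_J$, the bracket has norm at most $\varepsilon(t+KM)\le\varepsilon(t+H_2)$. This range contributes at most $2\varepsilon$. For $t>T_J$, the bracket has norm at most $2t$. This range contributes at most $\varepsilon$ if $J$ is large. So any strategy of either player transfers from $H_1$ to $H_2$, preserving $\varphi$ and changing the scores by at most $3\varepsilon$.

If $H\le H'$, transfer the system's strategy. Now let $H'<H$, and suppose that the system cannot ensure $\Psi$ at $H'$. By Borel determinacy (Martin 1975), the environment has a strategy that violates $\Psi$ at $H'$. Its transfer violates $\Psi_{3\varepsilon}$ at $H$, a contradiction. ∎

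## 5 Linearization Construction

Tracking $m$ sums move by move needs a grid fine enough to register a single move. This section replaces it by a grid that depends only on the number of *rounds*. The games may be stochastic.

**Round games.** A round game consists of rounds $0,\dots,R-1$. Each round starts in the state where the previous one ended, and its rules depend only on its index. It ends almost surely, in a state $v'$ and with an integrable *increment* $h\in\mathbb R^m$.

For a payoff $\psi(v',h)$, let $\mathcal E_j^v[\psi]$ be the supremum of the expectations that the system can guarantee in round $j$ from state $v$. This operator is monotone and commutes with adding constants.

The payoff of the whole game is $\Phi(v_R,\sum_jh_j)$. Here $v_R$ is the final state, and $\Phi$ is bounded and 1-Lipschitz in its second argument. Let $U$ be the supremum of what the system can guarantee.

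Fix $\kappa,\tau\in(0,1]$ and $\xi\in(0,1/2]$. Each increment $h$ has a rounded value $[h]\in\xi\mathbb Z^m$. We assume:

- **(L1)** Every round is either *light*, with $\|[h]\|\le\tau$, or consists of a *single* move, with $\|[h]\|\le1$.
- **(L2)** $Rm\tau^2\le\kappa^2$.
- **(L3)** In every round and under all strategies, $\mathbb E\|h-[h]\|_1\le\kappa^2/R^2$.

**Construction.** Before a light round, the system announces a price vector $y$. During the round it earns $y\cdot h$. Afterwards the environment reports an increment $h'$, possibly a false one. The system pays back $y\cdot h'$, and only the reported increment is recorded. The round itself is therefore a game with one scalar cost.

Formally, let
$$Z_j=\xi\mathbb Z^m\cap[-j,j]^m,\qquad Q=\xi\mathbb Z^m\cap[-\tau,\tau]^m,\qquad Y=\{(z-z')/\kappa: z,z'\in Z_R\}.$$
We compute tables $F_j:V\times Z_j\to\mathbb R$ backwards, starting from $F_R=\Phi$. For a light round,
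$$g_{j,z,y}(v')=\min_{h'\in Q}\big(F_{j+1}(v',z+h')-y\cdot h'\big),\qquad F_j(v,z)=\max_{y\in Y}\ \mathcal E_j^v\big[\,y\cdot h+g_{j,z,y}(v')\,\big].$$
For a single round, $F_j(v,z)=\mathcal E_j^v[F_{j+1}(v',z+[h])]$.

Each value of $\mathcal E_j^v$ is rounded down to a multiple of $\kappa/R$, which keeps the numbers short. We assume an *oracle* that, given $j$, $y$ and $g$, solves the light round with payoff $y\cdot h+g(v')$ from all states and returns optimal strategies. The tables require $(R/\xi)^{O(m)}$ oracle calls.

The tables define a strategy for the system. It records $z$, the sum of the rounded true increments. In a light round, it picks a maximizing $y$ and follows the oracle's strategy. In a single round, it plays an optimal move.

**Theorem 3.** *Assume (L1)–(L3), and let $F=F_0(v_{\rm init},0)$. Then $F\ge U-7\kappa$, and the strategy above guarantees $F-3\kappa$.*

*Proof Sketch.* The strategy is sound because the environment could have reported the truth, in which case the payments cancel. For the bound on $F$, let $z$ be the true sum and $z'$ the reported sum. The price $y=(z-z')/\kappa$ makes the net payments telescope to about $\|z-z'\|_2^2/(2\kappa)$. This compensates the system for any false reports. See Appendix A.2. ∎

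## 6 Reactive Synthesis from Satisficing and Temporal Goals

In this section $0<\varepsilon\le1/2$ and $\kappa=1/\lceil20/\varepsilon\rceil$. The terminal payoff is $\Phi(v,z)=f(z)\,\mathsf{win}(v)$. After the last round, the system follows an optimal positional strategy for $\varphi$.

### 6.1 Deterministic Games

**Theorem 4.** *Let $G$ be deterministic and let $f$ be a utility. Put $\ell=1$ if the costs share a discount factor, and $\ell=\log(2+\max_iH_i)$ otherwise. An $\varepsilon$-solution can be computed with:*

- *preprocessing in time polynomial in the input size and $1/\varepsilon$;*
- *one solution of the parity game $\varphi$ on $G$;*
- *$(m/\varepsilon)^{O(m)}\,n\,|E|\,\ell$ arithmetic operations and evaluations of $f$, on numbers of polynomial length.*

*The strategy is pure and finite-state. The same bounds hold for Synthesis with Tolerance.*

*Proof.* **Step 1: compression.** We apply Theorem 1 with tolerance $\kappa$, so $K=K(\kappa)$. We choose an integer schedule with $d_i^{-T_J}\le\kappa$ for all $i$.

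- With a common discount factor, take all $M_j$ equal to $M=\max(1,\lfloor1/(\delta K)\rfloor)$. Since $KM\ge1/(2\delta)$, it suffices to take $J=\lceil2\ln(1/\kappa)\rceil$.
- Otherwise, take $M_0=1$ and $M_j=2^{j-1}$ for $j\ge1$. Then $T_{j+1}=2T_j$ for $j\ge1$, and $J=O(\ell+\log(1/\kappa))$ suffices.

Suppose that shadow move $s<JK$ occupies the stretched interval $[t_s,t_{s+1})$. By repeated squaring, compute a rational $a_{i,s}\ge0$ that underestimates $d_i^{-t_s}-d_i^{-t_{s+1}}$ by at most $\kappa/(JK)$. Define the *compressed score*
$$\tilde X_i(\pi)=\sum_{s<JK}a_{i,s}\,\gamma_i(\pi_s).$$
We claim that the plays $\rho$ and $\pi$ of Theorem 1 satisfy
$$\|X(\rho)-\tilde X(\pi)\|\le4\kappa.\tag{1}$$

Fix $i$. Let $c(t)=\delta_id_i^{-t}$, and let $\Delta(t)$ be coordinate $i$ of $\Gamma_\rho(t)-\tilde\Gamma_\pi(t)$. Summation by parts gives
$$\sum_{t<T_J}c(t)\big(\Delta(t+1)-\Delta(t)\big)=\sum_{t=1}^{T_J}\nu(t)\Delta(t),$$
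where $\nu(t)=c(t-1)-c(t)$ for $t<T_J$ and $\nu(T_J)=c(T_J-1)$. These coefficients are non-negative, with $\sum\nu(t)=\delta_i$ and $\sum t\,\nu(t)\le1$.

By Theorem 1, $|\Delta(t)|\le\kappa(t+1/\delta)$ for the first schedule, and $|\Delta(t)|\le2\kappa t$ for the second. In both cases the sum is at most $2\kappa$ in absolute value. The real moves from $T_J$ onwards contribute at most $\kappa$, and so does the approximation of the weights. This proves (1).

**Step 2: linearization.** The *compressed game* pays $f(\tilde X(\pi))$ if $\pi$ satisfies $\varphi$, and 0 otherwise. Give move $s$ the weight $\max_ia_{i,s}$. The total weight is at most $m$.

Let $\tau=\kappa^2/(3m^2)$. A move of weight above $\tau$ forms a single round. The other moves are grouped greedily into maximal runs of weight at most $\tau$, and these are the light rounds. Any two consecutive rounds together weigh more than $\tau$. So $R\le3m/\tau$, which gives (L2).

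The increment of a round is its contribution to $\tilde X$. We round it towards zero, with $\xi=\kappa^2/(mR^2)$. This gives (L1) and (L3).

**Step 3: correctness.** The compressed game is a finite game followed by a parity game. So its value is the value $U$ of the round game, and the environment has an optimal strategy in it. Transferring that strategy by Theorem 1 and (1) gives $\mathsf{val}\le U+4\kappa$.

Transferring the strategy of Theorem 3 gives a system strategy that guarantees $w=F-7\kappa$. Finally,
$$w\ge U-14\kappa\ge\mathsf{val}-18\kappa\ge\mathsf{val}-\varepsilon.$$

**Step 4: cost.** The oracle solves a round of $b$ moves by backward induction, in $O(bm|E|)$ operations. The rounds contain $JK$ moves in total, and $R/\xi$ is polynomial in $m/\varepsilon$. So the total cost is $(m/\varepsilon)^{O(m)}JK|E|$, as claimed.

Besides the tables, the controller stores at most $JK$ shadow moves, the counters of one block, and $2m+2$ weights. All of these have polynomial size. ∎

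For the second schedule, Step 1 uses only that the weights $c(t)$ are non-increasing and sum to 1. So the theorem also covers goals on the average of the first $T$ moves, with $T$ written in binary and $\log T$ counted in $\ell$.

### 6.2 Stochastic Games

Deleting cycles would bias the chance moves, so compression is not available here. Instead, we let the rounds end at random. Each round then becomes an ordinary discounted game.

**Theorem 5.** *Let $G$ be a turn-based stochastic game whose costs share a discount factor, and let $f$ be a utility. An $\varepsilon$-solution, with a randomized strategy, can be computed with:*

- *one solution of the parity game $\varphi$ on $G$;*
- *$(m/\varepsilon)^{O(m)}$ solutions of single-objective discounted games on the graph of $G$, with data of polynomial length;*
- *$(m/\varepsilon)^{O(m)}$ times polynomial additional time.*

*For MDPs, the total time is $(m/\varepsilon)^{O(m)}$ times a polynomial in the input size, with the discount factor written in binary.*

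*Proof Sketch.* Choose a small $\lambda$, polynomial in $\varepsilon/m$. After every move, end the round with probability $\delta/\lambda$, and give each move of round $j$ the weight $\delta(1-\lambda)^j$. These random weights have the correct means and are within $O(\sqrt\lambda)$ of them in total. A round with payoff $y\cdot h+g(v')$ is then a discounted game, so Theorem 3 applies. See Appendix A.3. ∎

By Section 3, the same bounds yield a strategy that guarantees $\Pr[\Psi]\ge\sup\inf\Pr[\Psi_\varepsilon]-\varepsilon$.

## 7 Lower Bounds

### 7.1 The Critical Horizon Is Optimal

**Theorem 6.** *Let $0<\varepsilon\le1/10$, and let $r\ge1$ and $n\ge66r/\varepsilon$ be integers. There are a deterministic game with $n$ states and a conjunction $\Psi$ of $m=4^r+1$ satisficing goals, with a common discount factor and no temporal goal, such that:*

- *the system cannot ensure $\Psi$ at any horizon $H<nr/(80\varepsilon^3)$;*
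- *the system can ensure $\Psi_{\varepsilon/2}$ at every sufficiently large horizon.*

Since $r=\Theta(\log m)$, the bound $K(\varepsilon)$ in Theorem 2 is optimal up to a constant factor in this range.

*Proof Sketch.* The system must keep a vector in $r$ planes close to the origin. The environment picks a plane, the system picks a line in it, and the environment picks the direction of motion along that line. The system decides when to stop, but each restart costs about $n$ moves of travel.

The system can afford only $O(\varepsilon H/n)$ restarts. With $N$ restarts, the environment forces a distance of about $\sqrt{r/N}$. So $H$ must be of order at least $nr/\varepsilon^3$. See Appendix A.4. ∎

### 7.2 Comparators and Absolute Tolerance

**Proposition 1.** *A Büchi automaton over $\{-1,1\}$ that accepts every sequence with score at least $1/2$, and none with negative score, has more than $H\ln2$ states.*

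*Proof.* The sequence $1^a(-1)^\omega$ has score $1-2e^{-a/H}$, so it is accepted for large $a$. Remove loops from the first $a$ steps of an accepting run. This yields an accepted sequence $1^{a'}(-1)^\omega$ in which $a'$ is less than the number of states. Its score is non-negative, so $a'\ge H\ln2$. ∎

**Proposition 2.** *Synthesis with Tolerance is EXPTIME-hard when $\varepsilon$ is written in binary, even with $m=2$, $d=1+2^{-k}$ and no temporal goal. The same holds with binary integer costs and absolute tolerance $1/4$ on the unnormalized sums.*

*Proof.* We reduce from countdown games. In each turn of such a game, the first player picks a positive integer duration available at the current state. The second player then picks a transition with that duration. The first player wins if the total duration becomes exactly a given $c$. With binary numbers, deciding the winner is EXPTIME-complete (Jurdziński, Laroussinie, and Sproston 2008).

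Discard the durations above $c$. Let each turn take two moves, the first of which costs the duration. Let the system move to a sink of cost 0 at the start of any turn. Choose $k$ minimal with $2^k\ge8c(c+1)$, so that $d^{-2c}\ge1-\frac1{4(c+1)}$. The two goals require the unnormalized discounted sum to lie in $[c-\frac12,c+\frac12]$.

If the first player wins, the system can ensure a sum in $[c-\frac14,c]$. Otherwise, the environment can ensure that the total duration stays at most $c-1$, or reaches at least $c+1$ within $2c$ moves. The discounted sum is then at most $c-1$ or at least $c+\frac34$. So an absolute tolerance of $1/4$, that is, $\varepsilon=\delta/(4c)$, separates the two cases. ∎

## 8 Conclusion

With a tolerance relative to the range of the discounted sum, long horizons do not make synthesis from satisficing and temporal goals intractable. For a fixed number of goals, deterministic games and MDPs admit fully polynomial approximation schemes once the parity game is solved. In deterministic games, the horizon stops mattering at $O(n\log(2m)/\varepsilon^3)$, and this is tight for large $n$.

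The results are theoretical. Our constants are large, the running time is exponential in $m$, and we have not implemented the algorithms. The games of Theorem 6 grow as $\varepsilon$ shrinks, so the best dependence on $\varepsilon$ for one fixed game is left open.

## Appendix: Complete Proofs

### A.1 Proof of Theorem 1

**One phase.** Consider a phase with $M>1$. Let $D_l$ be the sum of the errors of its first $l$ blocks, and put $q=2m+2$.

By Lemma 1, each block multiplies the total weight by
$$1+\frac{\eta\,(y\cdot x)}{3B}\le e^{\eta n/(3B)}.$$
Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, after $l$ blocks every signed unit vector $u$ satisfies
$$\frac{\eta\,(u\cdot D_l)}{3B}-l\eta^2\le\ln w(u)\le\ln q+\frac{l\eta n}{3B}.$$
As $n\le\eta B$, this gives
$$\|D_l\|\le\frac{3B\ln q}{\eta}+4\eta Bl.\tag{2}$$

Next we bound $l$. Every block except the last of the phase has $|S|+|A|/M\ge B$. Over the first $l$ blocks, $\sum|S|\le K$. The length coordinate of $D_l$ then gives $\sum|A|/M\le K+\|D_l\|$. Therefore
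$$lB\le B+2K+\|D_l\|.\tag{3}$$

Substitute (3) into (2), and use $B\le B\ln q\le\eta^2K$. We obtain
$$(1-4\eta)\|D_l\|\le3\eta K+4\eta^3K+8\eta K.$$
Since $\eta\le1/30$, it follows that $\|D_l\|\le13\eta K$.

By (3), the phase has $O(K/B)$ blocks. Each block has at most $MB+1$ real moves, so the phase ends.

In a phase with $M=1$, regard each move as a block. Its error is 0, so the same bound on $D_l$ holds.

**The whole play.** After the last phase nothing is deleted. So the shadow path converges to a play $\pi$ that is consistent with $\sigma$ and shares a suffix with $\rho$. This proves item 1. Item 3 holds because nothing is deleted in those phases.

For item 2, consider the end of a block in phase $j$. Let $a$ be the number of real moves so far, and let $\tilde a$ be the stretched duration of the shadow path. The vector
$$\big(\tilde a,\tilde\Gamma_\pi(\tilde a)\big)-\big(a,\Gamma_\rho(a)\big)$$
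is the sum of all block errors so far, each multiplied by the stretch factor of its phase. Its norm is therefore at most
$$13\eta K(M_0+\dots+M_j)=13\eta T_{j+1}.$$

Given $t\in[T_j,T_{j+1}]$, choose a block end in phase $j$ with $|t-\tilde a|\le M_jB\le\eta^2T_{j+1}$. Both accumulated costs are 1-Lipschitz, so
$$\|\tilde\Gamma_\pi(t)-\Gamma_\rho(t)\|\le2|t-\tilde a|+|\tilde a-a|+\|\tilde\Gamma_\pi(\tilde a)-\Gamma_\rho(a)\|\le(2\eta^2+26\eta)T_{j+1}\le\varepsilon T_{j+1}.\qquad∎$$

### A.2 Proof of Theorem 3

Every $y\in Y$ has $\|y\|\le2R/\kappa$. So (L3) gives, under all strategies,
$$\mathbb E\,|y\cdot(h-[h])|\le2\kappa/R.\tag{4}$$
It also shows that replacing $\sum h_j$ by $\sum[h_j]$ changes the expected payoff by at most $\kappa$.

**The strategy.** In a light round, the strategy guarantees $\mathbb E[y\cdot h+g_{j,z,y}(v')]\ge F_j(v,z)$. Since $[h]\in Q$,
$$g_{j,z,y}(v')\le F_{j+1}(v',z+[h])-y\cdot[h].$$
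By (4), the strategy therefore guarantees
$$\mathbb E\,F_{j+1}(v',z+[h])\ge F_j(v,z)-2\kappa/R.$$
The same inequality holds in a single round, by definition. Summing over the rounds gives $\mathbb E\,\Phi(v_R,\sum[h_j])\ge F-2\kappa$. So the strategy guarantees $F-3\kappa$.

**The bound on $F$.** Define $U_R=\Phi$ and $U_j(v,z)=\mathcal E_j^v[U_{j+1}(v',z+[h])]$. By backward induction over the rounds, $U_0(v_{\rm init},0)$ is the supremum of what the system can guarantee for the payoff $\Phi(v_R,\sum[h_j])$. Hence $U_0(v_{\rm init},0)\ge U-\kappa$.

Put $e_j=\kappa/2+5\kappa(R-j)/R$. We prove by backward induction that, for all $v$ and all $z,z'\in Z_j$,
$$F_j(v,z')\ge U_j(v,z)-\frac{\|z-z'\|_2^2}{2\kappa}-e_j.\tag{5}$$

For $j=R$, this follows from
$$\Phi(v,z)-\Phi(v,z')\le\|z-z'\|_2\le\frac\kappa2+\frac{\|z-z'\|_2^2}{2\kappa}.$$

In a single round, apply (5) for $j+1$ to the points $z+[h]$ and $z'+[h]$, whose difference is still $z-z'$. Then apply $\mathcal E_j^v$. Rounding down loses at most $\kappa/R$.

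In a light round, take $y=(z-z')/\kappa\in Y$. For every $h'\in Q$,
$$\frac{\|(z+[h])-(z'+h')\|_2^2}{2\kappa}=\frac{\|z-z'\|_2^2}{2\kappa}+y\cdot([h]-h')+\frac{\|[h]-h'\|_2^2}{2\kappa}.$$
By (L1) and (L2), the last term is at most $2m\tau^2/\kappa\le2\kappa/R$. So (5) for $j+1$ gives
$$F_{j+1}(v',z'+h')-y\cdot h'+y\cdot[h]\ \ge\ U_{j+1}(v',z+[h])-\frac{\|z-z'\|_2^2}{2\kappa}-e_{j+1}-\frac{2\kappa}R.$$
The right side does not depend on $h'$. Minimizing over $h'$ turns the left side into $g_{j,z',y}(v')+y\cdot[h]$.

Now apply $\mathcal E_j^v$ to both sides. Replacing $y\cdot[h]$ by $y\cdot h$ loses at most $2\kappa/R$, by (4). Rounding down loses at most $\kappa/R$. The total loss in this round is at most $5\kappa/R$, which proves (5).

Taking $j=0$ and $z=z'=0$ gives $F\ge U-\kappa-e_0\ge U-7\kappa$. ∎

### A.3 Proof of Theorem 5

Recall that $1/\kappa$ is an integer and $\kappa\le1/20$. Set
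$$p=m/\kappa^3,\qquad\lambda=p^{-3},\qquad\tau=p^{-2},\qquad R=p^3/\kappa,\qquad\xi=\kappa^2/(2mR^2).$$
Then $Rm\tau^2=\kappa^2$, which is (L2), and $(1-\lambda)^R\le\kappa$. We define rounds that satisfy (L1), (L3) and, under all strategies,
$$\mathbb E\Big\|X-\sum_{j<R}h_j\Big\|\le2\kappa.\tag{6}$$

**Short horizons: $\delta\ge\lambda$.** Round $j$ is the single move $\rho_j$. Its increment is $\delta(1-\delta)^j\gamma(\rho_j)$, rounded towards zero. Then (L1) and (L3) hold. The omitted moves have total weight $(1-\delta)^R\le\kappa$, which gives (6).

**Long horizons: $\delta<\lambda$.** After every move, an independent public coin ends the round with probability $\theta=\delta/\lambda$. Move $t$ lies in round $j(t)$, which is binomial with parameters $t$ and $\theta$. Give this move the weight $\omega(t)=\delta(1-\lambda)^{j(t)}$. The increment of a round is the weighted sum of its costs.

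Put $c(t)=\delta(1-\delta)^t$. Then
$$\mathbb E\,\omega(t)=c(t),\qquad\mathbb E\,\omega(t)^2=\delta^2(1-2\delta+\delta\lambda)^t.$$
Since $\sum c(t)=1$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_t\mathbb E|\omega(t)-c(t)|\Big)^2\le\sum_t\frac{\mathbb E\,\omega(t)^2}{c(t)}-1=\frac{1-\delta}{1-\lambda}-1\le2\lambda\le\kappa^2.$$
Round $j$ has expected total weight $\lambda(1-\lambda)^j$. So the rounds from $R$ onwards have expected weight at most $\kappa$. All costs lie in $[-1,1]$, and (6) follows.

All rounds are light. We obtain $[h]$ by clipping each coordinate of $h$ to $[-\tau,\tau]$ and rounding towards zero, so (L1) holds.

A round of $N$ moves has $\|h\|\le\delta N$, and $\Pr[N>t]=(1-\theta)^t$. Hence
$$\mathbb E(\delta N-\tau)^+\le\frac\delta\theta(1-\theta)^{\lfloor\tau/\delta\rfloor}\le\lambda e^{1-p}.$$
We have $m\kappa^{-4}\le p^2$, and $2p^5\le e^{p-1}$ because $p\ge8000$. Therefore $m\lambda e^{1-p}\le\kappa^2/(2R^2)$. Rounding adds at most $m\xi=\kappa^2/(2R^2)$, which gives (L3).

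**The oracle.** Let $e_0,e_1,\dots$ be the moves made from the start of round $j$, and let $\mathrm{tgt}(e)$ be the target of edge $e$. The expected payoff of the round is
$$\mathbb E[y\cdot h+g(v')]=\mathbb E\sum_{t\ge0}(1-\theta)^t\Big(\delta(1-\lambda)^j\,y\cdot\gamma(e_t)+\theta\,g(\mathrm{tgt}(e_t))\Big).$$
This is a single-objective discounted game on the graph of $G$, with discount factor $1/(1-\theta)$. Its data have length polynomial in the input size and $m/\varepsilon$. It has positional optimal strategies, and for an MDP it is solved by linear programming. The number of calls is $(R/\xi)^{O(m)}=(m/\varepsilon)^{O(m)}$.

**Correctness.** Consider the payoff that equals $f(\sum_{j<R}h_j)$ if $\varphi$ holds, and 0 otherwise. Since $\varphi$ depends only on suffixes, its value is the value $U$ of the round game. By (6), it differs from the true payoff by at most $2\kappa$ in expectation.

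A system strategy that ignores the coins keeps its guarantee when they are added, because the environment could have tossed them itself. So $\mathsf{val}\le U+2\kappa$.

Conversely, the system can toss the coins privately. The strategy of Theorem 3 then guarantees $w=F-5\kappa$ in the original game, and
$$w\ge U-12\kappa\ge\mathsf{val}-14\kappa\ge\mathsf{val}-\varepsilon.\qquad∎$$

### A.4 Proof of Theorem 6

**The game.** Let $k=\lceil4/\varepsilon\rceil$. Let $\mathcal A$ be the set of the $4k$ points $a\in(\mathbb Z/k)^2$ with $\|a\|_1=1$. Put $L=n-r-8rk$. Since $r+8rk\le33r/\varepsilon$, we have $L\ge n/2$.

The game repeats the following steps.

1. The play follows a path through $L$ states.
2. At the last of them, the environment picks a plane $p\in\{1,\dots,r\}$.
3. The system picks $a\in\mathcal A$.
4. The environment picks a sign and moves to the loop state $(p,a)$ or $(p,-a)$.
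5. At a loop state, the system takes a self-loop as often as it likes, and may then return to the start of the path.

The game has $L+r+4rk+4rk=n$ states. A visit to a loop state is called a *stay*. All edges other than the self-loops are *travel* edges.

The self-loop at $(p,a)$ carries the vector $a$ in the $p$-th plane of $\mathbb R^{2r}$. For each $s\in\{-1,1\}^{2r}$, one cost function assigns to each self-loop the inner product of $s$ with its vector, and assigns 0 to travel edges. One more cost function is $-1$ on travel edges and 0 on self-loops. All thresholds are $-\varepsilon$.

Give move $t$ the weight $\delta d^{-t}$. Let $W$ be the total weight of the travel moves. Let $D=(D_1,\dots,D_r)$ be the weighted sum of the loop vectors. Then $\Psi$ says that $\max(W,\|D\|_1)\le\varepsilon$.

During a play, $D_p$ denotes the sum so far. Let $q_p$ be the sum of the *squared* weights of the stays in plane $p$ so far, where the weight of a stay is the total weight of its self-loops.

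**Short horizons.** The environment picks a plane with least $q_p$. It picks the sign so that the loop vector $a$ satisfies $a\cdot D_p\ge0$. Since $\|a\|_2^2\ge1/2$, a stay of weight $\beta$ increases $\|D_p\|_2^2$ by at least $\beta^2/2$. So $\|D_p\|_2^2\ge q_p/2$ after every stay, and also in the limit.

Suppose that a resulting play satisfies $\Psi$. Let $N$ be the number of stays that begin before time $H$. Each is preceded by at least $L$ travel moves of its own, and each of those has weight at least $1/(eH)$. Since $W\le\varepsilon$,
$$N\le e\varepsilon H/L.\tag{7}$$
The moves before time $H$ have total weight at least $1-1/e$. So these $N$ stays have total weight at least $1-1/e-\varepsilon$.

Take the values $q_p$ after these $N$ stays, the last of which may be infinite. Put $Z=\sum_p\sqrt{q_p}$. Then $Z\le\sqrt2\,\|D\|_1\le\sqrt2\,\varepsilon$ for the final value of $D$.

Among the $N$ stays, the last stay in plane $p$ weighs at most $\sqrt{q_p}$. So these last stays weigh at most $Z$ in total.

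When plane $p$ was last chosen, its value $q_p$ was minimal. So the squared weights of its earlier stays sum to at most $\min_{p'}q_{p'}\le(Z/r)^2$. By the Cauchy–Schwarz inequality, the earlier stays of all planes weigh at most $Z\sqrt{N/r}$ in total. Therefore
$$1-1/e-\varepsilon\le\sqrt2\,\varepsilon\big(1+\sqrt{N/r}\big).$$
For $\varepsilon\le1/10$, this gives $N\ge0.076\,r/\varepsilon^2$. Together with (7),
$$H\ge\frac{rL}{40\varepsilon^3}\ge\frac{nr}{80\varepsilon^3}.$$
So at every smaller horizon, the environment's strategy violates $\Psi$.

**Long horizons.** The system takes exactly $b=\lceil4(L+3)/\varepsilon\rceil$ self-loops in every stay. Travel moves then occur in a fixed periodic pattern. As $H\to\infty$,
$$W\to\frac{L+3}{L+3+b}\le\frac\varepsilon4.$$

In plane $p$, the system picks $a\in\mathcal A$ with $|a\cdot D_p|\le\|D_p\|_2/k$. Such a point exists because every point of the $\ell_1$ unit circle, including one orthogonal to $D_p$, is within Euclidean distance $1/k$ of $\mathcal A$.

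A stay of weight $\beta$ then increases $\|D_p\|_2^2$ by at most $2\beta\|D_p\|_2/k+\beta^2$. Let $\omega_p$ be the total weight of the stays in plane $p$. We claim that
$$\|D_p\|_2\le\omega_p/k+\sqrt{q_p}.$$
This follows by induction on the stays, since
$$\Big(\frac{\omega}k+\sqrt q\Big)^2+\frac{2\beta}k\Big(\frac{\omega}k+\sqrt q\Big)+\beta^2\le\Big(\frac{\omega+\beta}k+\sqrt{q+\beta^2}\Big)^2$$
for all $\omega,q,\beta\ge0$.

Every stay weighs at most $b/H$, and $\sum_p\omega_p\le1$. So $\sum_pq_p\le b/H$, and
$$\|D\|_1\le\sqrt2\sum_p\|D_p\|_2\le\sqrt2\Big(\frac1k+\sqrt{\frac{rb}H}\Big).$$
Since $\sqrt2/k<\varepsilon/2$, both $W$ and $\|D\|_1$ are at most $\varepsilon/2$ for all large $H$. The system therefore ensures $\Psi_{\varepsilon/2}$. ∎
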